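# The Hamiltonian $p$-median Problem: How Many Inequalities Does an Edge Formulation Need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Hamiltonian $p$-median problem asks for a cheapest 2-factor with exactly $p$ cycles in a complete graph on $n$ vertices. We ask how many linear inequalities must be added to the degree and integrality constraints to formulate it in the edge variables. The answer is known to be $2^{\Theta(n)}$ for $p=1$, and it is polynomial for $p=\lfloor n/3\rfloor$. We prove that it is $2^{\Theta(n\log n)}$ for every $p$ strictly between these two values. In the same range we determine, up to a factor $2^{O(n)}$, the number of inequalities needed for each half of the cycle requirement: $n^{n-3p}$ to forbid fewer than $p$ cycles, and $(p+1)^{n-p}$ to forbid more than $p$. The first estimate rests on the fact that an inequality satisfied by all 2-factors with at least $p$ cycles cuts off at most $(120p)^{2n}$ 2-factors, whatever its coefficients. Finally, for $n=3p+3$ we show that inequalities serving both halves at once reduce the size by a superexponential factor.

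**Keywords—** Combinatorial optimization; Hamiltonian $p$-median problem; valid inequality; relaxation complexity; permanent

## 1 Introduction

In the *Hamiltonian $p$-median problem* (HpMP), the $n$ vertices of an edge-weighted complete graph must be covered, at minimum cost, by exactly $p$ disjoint cycles of length at least three. The case $p=1$ is the *Symmetric Traveling Salesman Problem* (STSP), and the largest feasible value is $p=\lfloor n/3\rfloor$.

The edge variable formulations of [2, 11, 14] start from the 2-factors of the graph and add two sets of inequalities. One set removes the 2-factors with too many cycles, and the other removes those with too few. We call these *two-part* formulations.

**Motivations and contributions of the paper.** Barbato and Gouveia [2] compare the two sets by their *efficiency*, that is, by the number of infeasible 2-factors cut off by one inequality. They observe that the classical inequalities against too few cycles are by far the less efficient ones, and this leads them to the quasi-Hamiltonian cycle inequalities. Their comparison concerns specific families. We ask whether the imbalance belongs to the problem itself: how efficient can *any* valid inequality be, and how small can *any* edge formulation be?

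We show that, for $2\le p\le n/3$, the best efficiency of an inequality satisfied by all 2-factors with at least $p$ cycles is $p^{\Theta(n)}$. For fixed $p$ this is only exponential, while there are $(n-1)!/2$ Hamiltonian cycles to remove. Thus $2^n$ inequalities suffice to say that a 2-factor is connected, but $n!/2^{O(n)}$ are needed to say that it is disconnected. Table 1 collects our bounds on the size of formulations. The lower bounds allow arbitrary real coefficients.

*Table 1: Minimum number of inequalities. The symbols $\approx$ and $\lesssim$ hide a factor $2^{O(n)}$, uniformly in $p$.*

| Number of cycles | Range | Minimum size | Reference |
|---|---|---|---|
| at least $p$ | $2\le p\le n/3$ | $\approx n^{n-3p}$ | Proposition 3 |
| at most $p$ | $1\le p<\lfloor n/3\rfloor$ | $\approx (p+1)^{n-p}$ | Proposition 4 |
| exactly $p$ | $p=1$ | $2^{\Theta(n)}$ | [16] |
| exactly $p$ | $2\le p<\lfloor n/3\rfloor$ | $2^{\Theta(n\log n)}$ | Proposition 5 |
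| exactly $p$ | $p=\lfloor n/3\rfloor$ | $O(n^{12})$ | Proposition 6 |
| exactly $p$ | $n=3p+3$, $p\ge2$ | $\lesssim n^{n/2}$ | Proposition 7 |

**Outline.** Section 2 discusses earlier work, and Section 3 gives the definitions and the known results that we use. In Section 4 we bound the efficiency of a single inequality. Section 5 treats the two parts of a formulation separately, and Section 6 treats arbitrary formulations. The complete proof of the main counting result is in Appendix A.

## 2 Literature Review

The HpMP was introduced by Branco and Coelho [3]. Hupp and Liers [14] study its polytope in the edge variables, and Gollowitzer et al. [11] compare edge formulations with models having additional variables. The paper [2] introduces new facets, together with alternative formulations for $p=\lfloor n/3\rfloor$, of which the one for $n=3p$ has polynomial size. We do not know of earlier work on the minimum size of an edge formulation for $p\ge2$.

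The least number of inequalities that separate a set of binary vectors from the other binary vectors is the *index* of Jeroslow [15]. Kaibel and Weltge [16] extend it to the *relaxation complexity* and prove that this is $2^{\Theta(n)}$ for the STSP. Theirs is the closest earlier result. By fixing $p-1$ triangles it gives a lower bound $2^{\Omega(n-3p)}$ for the HpMP, which comes from the 2-factors with too many cycles. The layered digraph of Section 5.2 widens their construction, and Section 6.1 combines their exchange argument with a theorem of Cibulka [4].

Our main tool is a comparison of permanents with determinants. The idea of playing the van der Waerden bound against an upper bound on the determinant was used by Friedland [10] and by Alon and Linial [1] to find even cycles in regular digraphs. Combining matrix scaling with the van der Waerden bound is familiar from [17]. The new step is the passage from the cycle covers of a digraph to the covers lying in an arbitrary halfspace.

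## 3 Starting Formulation and Related Known Results

Let $G=(V,E)$ be the complete graph on $n$ vertices, and write $x(L)=\sum_{e\in L}x_e$ for $L\subseteq E$. We identify the 2-factors of $G$ with the solutions to

$$x(\delta(v))=2\quad\forall v\in V,\qquad x\in\{0,1\}^E.\tag{1}$$

The number of cycles of a 2-factor $F$ is denoted by $\kappa(F)$. Let $\mathcal X^n_p$, $\mathcal X^n_{\ge p}$ and $\mathcal X^n_{\le p}$ be the convex hulls of the 2-factors with $\kappa=p$, $\kappa\ge p$ and $\kappa\le p$.

A *formulation* of one of these polytopes is a finite system of valid linear inequalities that cuts off every 2-factor outside the polytope. Its *size* is the number of inequalities, not counting (1). The minimum sizes are denoted by $r(n,p)$, $r_\ge(n,p)$ and $r_\le(n,p)$, respectively. We write $f\lesssim g$ if $f\le K^ng$ for a constant $K$ independent of $n$ and $p$, and $f\approx g$ if $f\lesssim g\lesssim f$.

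The starting formulation of [2, 14] contains the *partition inequalities* and, for $p\ge2$, the *Hamiltonian cycle inequalities*:

$$x(\delta(S_1,\dots,S_{p+1}))\ge2\qquad\text{for all partitions of $V$ into nonempty sets }S_1,\dots,S_{p+1},\tag{2}$$

$$x(H)\le n-p\qquad\text{for all Hamiltonian cycles }H.\tag{3}$$

Here $\delta(S_1,\dots,S_{p+1})$ is the set of edges joining different parts. Family (2) is a formulation of $\mathcal X^n_{\le p}$, and family (3) is a formulation of $\mathcal X^n_{\ge p}$.

Formally, a formulation of $\mathcal X^n_p$ is *two-part* if each of its inequalities is valid for $\mathcal X^n_{\le p}$ or for $\mathcal X^n_{\ge p}$. No such inequality cuts off 2-factors on both sides of $p$. Hence the minimum size of a two-part formulation is $r_\le(n,p)+r_\ge(n,p)$.

For disjoint sets $L,R\subseteq E$ we will use the inequality

$$2x(L)+x(R)\le n+|L|-1.\tag{4}$$

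Every 2-factor satisfies $x(L)\le|L|$ and $x(L\cup R)\le n$. Therefore a 2-factor $F$ violates (4) if and only if $L\subseteq F\subseteq L\cup R$.

**Remark 1.** *Let $2\le p\le n/3$ and $n'=n-3p+6$. Then $r_\ge(n,p)\ge r_\ge(n',2)$ and $r(n,p)\ge r(n',2)$.*

Indeed, it suffices to fix $p-2$ disjoint triangles and to substitute the values of all the variables incident with their vertices.

A *cover* of a digraph $D\subseteq V\times V$ is a permutation $\pi$ of $V$ with $(i,\pi(i))\in D$ for all $i$. Its number of cycles, including fixed points, is $\kappa(\pi)$. For arc weights $w$ we put $w(\pi)=\sum_iw_{i\pi(i)}$. Permutations are composed from right to left.

We call $D$ *oriented* if it has no loops and no pair of opposite arcs. In that case, forgetting directions maps its covers injectively to 2-factors with the same number of cycles. We then regard covers as 2-factors and give each arc the weight of its edge.

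**Remark 2.** *Given $N$ 2-factors of $G$, some oriented digraph has at least $2^{-n}N$ of them as covers.*

Indeed, if the edges of $G$ are oriented independently and uniformly at random, each 2-factor becomes a cover with probability at least $2^{-n}$.

We use the following published results.

- **(van der Waerden bound [7, 9].)** A doubly stochastic matrix of order $m$ has permanent at least $m!/m^m\ge e^{-m}$.
- **(Scaling [18].)** Suppose that every 1 of a nonzero square 0/1 matrix belongs to a permutation matrix dominated by it. Then the matrix can be made doubly stochastic by multiplying its rows and columns by positive numbers.
- **(Reverse-free sets [4, Theorem 1.1].)** Two injective maps $f,g$ have a *reverse* at $u\ne v$ if $f(u)=g(v)$ and $f(v)=g(u)$. There is an absolute constant $K_0\ge1$ such that, for $m\ge k\ge1$, a set of injective maps from a $k$-set to an $m$-set, no two of which have a reverse, has at most $K_0^km^kk^{-k/2}$ elements.

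Finally, [16, Theorem 3] gives $r(n,1)=2^{\Theta(n)}$, since the degree constraints and the variable bounds account for only $O(n^2)$ inequalities.

## 4 Efficiency of a Single Inequality

We begin with two examples for $p=2$. In this case an inequality (3) cuts off only one 2-factor, and it is possible to do much better.

A *diamond* is a complete graph on four vertices $s,u,v,t$ with the edge $\{s,t\}$ removed. Arrange $\lfloor n/4\rfloor$ disjoint diamonds in a ring. Join the vertex $t$ of each one to the vertex $s$ of the next by a path, using every remaining vertex exactly once. Let $L$ consist of the edges of these paths and $R$ of the edges of the diamonds. A 2-factor between $L$ and $L\cup R$ crosses each diamond along $(s,u,v,t)$ or $(s,v,u,t)$. Hence (4) is valid for $\mathcal X^n_{\ge2}$ and cuts off $2^{\lfloor n/4\rfloor}$ Hamiltonian cycles.

The second example, essentially the argument of [1, 10], suggests why exponential efficiency is the limit. Suppose that all the covers of a $d$-regular digraph are Hamiltonian. They have the same sign, so the permanent of the adjacency matrix equals the absolute value of its determinant. The former is at least $(d/e)^n$, and the latter is at most $d^{n/2}$ by Hadamard's inequality. Thus $d\le e^2$, and there are only exponentially many covers.

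The next result extends this conclusion to irregular digraphs, arbitrary weights and several cycles.

**Proposition 1.** *Let $D\subseteq V\times V$ have real arc weights $w$, let $t\in\mathbb R$, and let $q\ge1$ be an integer. If every cover $\pi$ of $D$ with $w(\pi)<t$ has at most $q$ cycles, then there are at most $(80q)^{2n}$ covers with $w(\pi)<t$.*

*Proof (Outline; the complete proof is in Appendix A).* We measure weights from a cheapest cover and normalize the threshold to 1. Rounding distributes the covers of weight less than 1 among at most $4^n$ subdigraphs. In each subdigraph every vertex has a budget for its outgoing arc, and the budgets sum to less than 2.

A modification of the cheapest cover on a vertex set of budget less than 1 stays below the threshold. On such a set, the hypothesis lets us bound permanents by determinants. Moreover, no two disjoint sets both have budget at least 1. This gives an identity that extends the permanent bound to all of $V$, and scaling turns it into a bound on the number of covers. □

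**Proposition 2.** *Let $2\le p\le n/3$. Every inequality valid for $\mathcal X^n_{\ge p}$ cuts off at most $(120p)^{2n}$ 2-factors, and some such inequality cuts off at least $p^{n/16}$.*

*Proof.* Let $wx\ge t$ be valid for $\mathcal X^n_{\ge p}$ and violated by $N$ 2-factors. Apply Remark 2 to these 2-factors. In the resulting digraph, every cover of weight less than $t$ has at most $p-1$ cycles. Proposition 1 gives
$$N\le2^n\,(80(p-1))^{2n}\le(120p)^{2n}.$$

For $p=2$, the second assertion follows from the ring of diamonds. For $p\ge3$, put $m=\min\{p-1,\lfloor n/4\rfloor\}$ and $\ell=\lfloor n/(2m)\rfloor$. Then $m\ge\max\{2,p/2\}\ge\sqrt p$, $\ell\ge2$ and $\ell m\ge n/4$.

Partition $V$ into $\ell$ groups of $m$ paths, each path having at least one edge, and let $L$ be the set of path edges. Let $R$ join the last vertex of every path to the first vertex of every path of the next group, cyclically. There are $(m!)^\ell\ge m^{\ell m/2}\ge p^{n/16}$ 2-factors between $L$ and $L\cup R$. Each of their cycles contains a path of the first group, so they have at most $m<p$ cycles. Hence (4) is valid and cuts them all off. □

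In contrast, a partition inequality whose parts have at least three vertices cuts off at least $\prod_i\frac{(|S_i|-1)!}{2}\ge n!/(2p+2)^n$ 2-factors. For fixed $p\ge2$, the imbalance observed in [2] therefore persists for every choice of inequalities valid for $\mathcal X^n_{\ge p}$.

**Remark 3.** Proposition 1 also holds, with the bound $80^{2n}$, if the covers below the threshold are only assumed to have the same sign (see the end of Appendix A). Hence $n!/2^{O(n)}$ inequalities are needed to separate the even permutation matrices from the odd ones. The polytope of even permutations was known to have many facets [6, 13], but a facet count gives no lower bound on the size of an integer formulation.

## 5 Size of the Two Parts of a Formulation

### 5.1 Forbidding Fewer than $p$ Cycles

For fixed $p\ge2$, Proposition 2 shows that the size of family (3) is optimal up to a factor $2^{O(n)}$. For large $p$ a smaller family exists. The idea is to fix a system of paths whose contraction leaves a simple graph on $3p-1$ nodes, which has no room for $p$ disjoint cycles.

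**Proposition 3.** *For $2\le p\le n/3$ we have $r_\ge(n,p)\approx n^{n-3p}$.*

*Proof.* Let $n'=n-3p+6$. By Remark 1, Proposition 2 and the inequality $n^{n'}/n'!\le e^n$,
$$r_\ge(n,p)\ \ge\ \frac{(n'-1)!}{2\cdot240^{2n'}}\ \gtrsim\ n'!\ \gtrsim\ n^{n-3p}.$$

For the upper bound, let $L$ be the edge set of a partition of $V$ into $3p-1$ paths, where single vertices are allowed. For each pair of these paths choose one edge joining an end of the first to an end of the second, and let $R$ be the set of chosen edges. If a 2-factor $F$ satisfies $L\subseteq F\subseteq L\cup R$, then contracting the paths turns $F$ into a simple 2-regular graph on $3p-1$ nodes. Thus $\kappa(F)<p$, and (4) is valid for $\mathcal X^n_{\ge p}$.

Conversely, let $\kappa(F)<p$. Since $3\kappa(F)\le3p-1\le n$, we can delete $3p-1$ edges from $F$, including at least three from every cycle. What remains is a set $L$ as above. Each deleted edge joins ends of two distinct paths, and no two deleted edges join the same pair of paths.

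There are at most four choices of an edge for each pair of paths. If these choices are made independently and uniformly, then $F\subseteq L\cup R$ with probability at least $4^{-n}$. For each $L$, draw $n^24^n$ independent sets $R$. A given $F$ with $\kappa(F)<p$ satisfies all the resulting inequalities with probability at most $e^{-n^2}$. There are at most $n!<e^{n^2}$ 2-factors, so some outcome is a formulation.

It remains to count the sets $L$. Each has $k=n-3p+1$ edges. After directing its paths, it is determined by a set of $k$ tails and the head assigned to each. Hence there are at most $2^nn^k$ such sets, and the formulation has size at most $n^3\,8^n\,n^{n-3p}$. □

### 5.2 Forbidding More than $p$ Cycles

Let $1\le p<\lfloor n/3\rfloor$ and $m=p+1$. Write $n=\ell m+h$ with $0\le h<m$, so that $\ell\ge3$. Partition $V$ into layers $V_1,\dots,V_\ell$ of size $m$ and a layer $V_{\ell+1}$ of size $h$. The *layered digraph* $D_m$ has all arcs from $V_i$ to $V_{i+1}$ for $1\le i\le\ell$, and all arcs from $V_\ell\cup V_{\ell+1}$ to $V_1$. It is oriented because $\ell\ge3$.

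Every directed cycle of $D_m$ meets each of $V_1,\dots,V_\ell$. A cover therefore has at most $m$ cycles, and we call it *full* if it has exactly $m$. Each cycle of a full cover meets each of $V_1,\dots,V_\ell$ exactly once.

A full cover $\pi$ is determined by the bijections $\pi\colon V_i\to V_{i+1}$ for $i<\ell$ and the injection $\pi^{-1}\colon V_{\ell+1}\to V_\ell$. Any choice of these maps gives $m$ disjoint paths, which close into a full cover. The number of full covers is thus
$$(m!)^{\ell-1}\frac{m!}{(m-h)!}\ \ge\ (m!)^{(n-m)/m}\ \ge\ (m/e)^{n-m}.\tag{5}$$

Proposition 1 concerns covers with few cycles. To apply it here, we shift one layer so that the full covers become Hamiltonian.

**Proposition 4.** *For $1\le p<\lfloor n/3\rfloor$ we have $r_\le(n,p)\approx(p+1)^{n-p}$. In particular, the number of partition inequalities (2) is optimal up to a factor $2^{O(n)}$.*

*Proof.* Family (2) has at most $m^n/m!\le e^mm^{n-m}$ members, which gives the upper bound.

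Let $wx\ge t$ be valid for $\mathcal X^n_{\le p}$. Every cover of $D_m$ that violates it is full. Let $\gamma$ permute $V_1$ in a single cycle and fix all other vertices. The map $(i,j)\mapsto(i,\gamma(j))$ permutes the arcs of $D_m$. Define new arc weights by $w'_{i\gamma(j)}=w_{ij}$. Then $\pi\mapsto\gamma\pi$ permutes the covers, and $w'(\gamma\pi)=w(\pi)$.

If $\pi$ is full, the walk that starts at $v\in V_1$ and follows $\gamma\pi$ first returns to $V_1$ at $\gamma(v)$. Since every cycle meets $V_1$, the cover $\gamma\pi$ is a single cycle. Proposition 1, applied to $w'$ with $q=1$, shows that the inequality cuts off at most $80^{2n}$ full covers. A formulation must cut off all of them, so (5) gives
$$r_\le(n,p)\ge80^{-2n}(m/e)^{n-m}\gtrsim(p+1)^{n-p}.\qquad\square$$

Which part is larger depends on $p$. For fixed $p\ge2$ it is the part against too few cycles, as the comparison in [2] suggests. For $p=\lfloor\alpha n\rfloor$ with fixed $0<\alpha<1/3$, the two sizes are $\approx n^{(1-3\alpha)n}$ and $\approx n^{(1-\alpha)n}$, so the order is reversed for large $n$.

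## 6 Arbitrary Formulations of the HpMP

### 6.1 Intermediate Values of $p$

An inequality valid for $\mathcal X^n_p$ may cut off 2-factors on both sides of $p$, and then Section 5 does not apply to it. We show that, up to a factor $2^{O(n)}$, such inequalities can at best reduce the size to its square root.

We use the following exchange. Suppose that two covers $\pi,\pi'$ of a digraph have a reverse at $u,v$, and let $\tau$ be the transposition of $u$ and $v$. Then $\pi\tau$ and $\pi'\tau$ are obtained by swapping, between $\pi$ and $\pi'$, the arcs leaving $u$ and $v$. Hence they are covers of the same digraph, and
$$w(\pi\tau)+w(\pi'\tau)=w(\pi)+w(\pi').\tag{6}$$
Moreover, $\kappa(\pi\tau)=\kappa(\pi)+1$ if $u$ and $v$ lie on the same cycle of $\pi$, and $\kappa(\pi\tau)=\kappa(\pi)-1$ otherwise.

**Proposition 5.** *Let $2\le p<\lfloor n/3\rfloor$ and $M=\max\{n^{n-3p},(p+1)^{n-p}\}$. Then*
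$$n^{n/3}\ \lesssim\ \sqrt M\ \lesssim\ r(n,p)\ \lesssim\ M\ \le\ n^n.$$
*In particular, $r(n,p)=2^{\Theta(n\log n)}$ as $n\to\infty$, uniformly over this range of $p$.*

*Proof.* The upper bound follows from Propositions 3 and 4. If $p\le n/9$, then $n^{n-3p}\ge n^{2n/3}$. Otherwise $(p+1)^{n-p}\ge(n/9)^{2n/3}$. This proves the first inequality, and it remains to prove $\sqrt M\lesssim r(n,p)$.

*Too few cycles.* Let $n'=n-3p+6$, and let $wx\ge t$ be valid for $\mathcal X^{n'}_2$ and violated by $N$ Hamiltonian cycles. By Remark 2, at least $2^{-n'}N$ of them are covers of one oriented digraph. If two of these covers had a reverse, the exchange would produce two 2-factors with exactly two cycles each. By (6), one of them would violate the inequality, which is impossible.

Cibulka's theorem therefore gives $N\le(2K_0)^{n'}(n')^{n'/2}\lesssim\sqrt{n'!}$. By Remark 1,
$$r(n,p)\ \gtrsim\ \frac{(n'-1)!}{\sqrt{n'!}}\ \gtrsim\ \sqrt{n'!}\ \gtrsim\ n^{(n-3p)/2}.$$

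*Too many cycles.* Let $m=p+1$, let $wx\ge t$ be valid for $\mathcal X^n_p$, and let $\Pi$ be the set of full covers of $D_m$ that violate it. Two vertices of the same layer $V_i$, with $i\le\ell$, lie on different cycles of every full cover. A reverse between two members of $\Pi$ at such vertices would thus produce two 2-factors with exactly $p$ cycles, and (6) would again contradict validity.

Consequently, for each $i<\ell$, no two of the restrictions to $V_i$ of the members of $\Pi$ have a reverse. The same holds for the restrictions of their inverses to $V_{\ell+1}$, because a reverse between these is a reverse between the covers at two vertices of $V_\ell$. These restrictions determine a full cover, so
$$|\Pi|\ \le\ K_0^n\,m^{m(\ell-1)/2}\,m^hh^{-h/2}\ \lesssim\ m^{(n-m)/2}.$$
Here $m^hh^{-h/2}$ is read as 1 if $h=0$, and otherwise we used $(m/h)^h\le e^m$. Comparing with (5) gives $r(n,p)\gtrsim m^{(n-m)/2}\gtrsim(p+1)^{(n-p)/2}$. □

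### 6.2 Large Values of $p$

When $n-3p$ is bounded, a bounded number of edges certifies that a 2-factor has too few cycles. The next statement is a simple extension of [2, Proposition 7], which treats $n=3p$.

**Proposition 6.** *Fix an integer $s\ge0$. For $n=3p+s$ we have $r_\ge(n,p)=O(n^{4s+4})$. In particular, $r(n,\lfloor n/3\rfloor)=O(n^{12})$.*

*Proof.* The cycles $C$ of a 2-factor $F$ satisfy $\sum_C(|C|-3)=n-3\kappa(F)$. Thus $\kappa(F)<p$ if and only if this sum is at least $s+1$.

This happens if and only if $F$ contains vertex-disjoint paths, on $\nu_1,\dots,\nu_j\ge4$ vertices, with $\sum_i(\nu_i-3)=s+1$. For necessity, take one path of suitable length from each of some cycles. For sufficiency, note that $|C|-3$ is at least the sum of $\nu_i-3$ over the paths contained in $C$.

Such a system of paths has at most $4s+4$ vertices, so there are $O(n^{4s+4})$ systems. For the edge set $L$ of each one, impose $x(L)\le|L|-1$. If $p=\lfloor n/3\rfloor$, then $s\le2$ and no 2-factor has more than $p$ cycles, which gives the last assertion. □

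By Proposition 5, lowering $p$ by one from its largest value makes the size jump from polynomial to $2^{\Theta(n\log n)}$. When 3 divides $n$, we can also show that two-part formulations are far from optimal at this value of $p$.

**Proposition 7.** *Let $p\ge2$ and $n=3p+3$. Then $r(n,p)\lesssim n^{n/2}$, whereas the minimum size of a two-part formulation is $\approx n^{2n/3}$.*

*Proof.* The second assertion follows from Propositions 3 and 4. For the first, put $m=n/3$. By Proposition 6, $O(n^{16})$ inequalities remove the 2-factors with fewer than $p$ cycles. The remaining infeasible 2-factors are the partitions into $m$ triangles. Their number is $n!/(6^mm!)\le n^{2m}$.

As in the lower bound of [4], we use a bipartite graph with no 4-cycle and many perfect matchings. By [8], the set $\{1,\dots,\lfloor m/2\rfloor\}$ contains a Sidon set $S$ of size $d=\Omega(\sqrt m)$. This means that a sum of two elements of $S$ determines the unordered pair of summands. All these sums lie in $[2,m]$, so the property also holds modulo $m$.

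Let $B$ be the bipartite graph on two copies of $\mathbb Z_m$ in which $i$ is joined to $j$ when $j-i\in S$. It is $d$-regular, and the Sidon property excludes 4-cycles. By the van der Waerden bound it has at least $(d/e)^m$ perfect matchings.

Name the vertices of $G$ as $u_i,v_i,z_i$ for $i\in\mathbb Z_m$. Let $L$ consist of the edges $\{u_i,v_i\}$, and let $R$ consist of the edges $\{u_i,z_j\}$ and $\{v_i,z_j\}$ with $j-i\in S$. Consider a 2-factor between $L$ and $L\cup R$. Each of its cycles passes alternately through $k\ge1$ edges of $L$ and $k$ vertices $z_j$, and the values $k$ sum to $m$. If it had exactly $p=m-1$ cycles, one cycle would have $k=2$ and would give a 4-cycle of $B$. Hence (4) is valid for $\mathcal X^n_p$.

Each perfect matching of $B$ gives a different partition into triangles that violates (4). The permutations of $V$ act transitively on the partitions into triangles. A uniformly random relabeling of (4) therefore cuts off any given one with probability at least
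$$\theta=(d/e)^mn^{-2m}\gtrsim n^{-n/2}.$$
Take $\lceil n^2/\theta\rceil$ independent relabelings. By the union bound used for Proposition 3, with positive probability they cut off all partitions into triangles. □

## 7 Conclusion

We have shown that an edge formulation of the HpMP needs $2^{\Theta(n\log n)}$ inequalities for every $p$ other than the two extreme values. For each half of the cycle requirement, and hence for two-part formulations, we have determined the minimum size up to a factor $2^{O(n)}$. For fixed $p\ge2$, no family of inequalities valid for $\mathcal X^n_{\ge p}$ can replace the Hamiltonian cycle inequalities with more than an exponential saving. These results concern the number of inequalities, and they give no lower bound on the running time of a separation routine.

One gap remains. For arbitrary formulations, Proposition 5 determines the leading constant of $\log r(n,p)$ only within a factor of two, and Proposition 7 shows that the upper estimate is not always attained. The first open case is $p=2$, where we know that $\sqrt{n!}\lesssim r(n,2)\lesssim n!$. To settle it, one has to determine how many Hamiltonian cycles can be cut off by an inequality that is valid for the 2-factors with exactly two cycles.

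## A Proof of Proposition 1

Let $A=(a_{ij})$ be a square matrix and $U$ a set of indices. We write $A[U]$ for the principal submatrix on $U$, and $A(\sigma)=\prod_{i\in U}a_{i\sigma(i)}$ for a permutation $\sigma$ of $U$. The empty matrix has permanent and determinant 1. Ordered partitions may have empty parts.

We call $A$ *normalized* if it is nonnegative and each row has Euclidean norm at most 1. Define
$$\Delta(U)=\sum_{\sigma\in\operatorname{Sym}(U)}(-1)^{\kappa(\sigma)}A(\sigma)=(-1)^{|U|}\det A[U].$$
If $A$ is normalized, Hadamard's inequality gives $|\Delta(U)|\le1$ for every $U$.

**Lemma 1.** *Let $A$ be a normalized matrix of order $m$, and let $q\ge1$ be an integer. If $\kappa(\sigma)\le q$ for every permutation $\sigma$ of the index set with $A(\sigma)>0$, then $\operatorname{per}A\le(3q)^m$.*

*Proof.* We may assume $1\le q\le m$. The polynomial $P(y)=\sum_\sigma A(\sigma)y^{\kappa(\sigma)}$ has degree at most $q$, with $P(0)=0$ and $P(1)=\operatorname{per}A$. Assigning one of $k\ge1$ colors to each cycle gives the standard identity (see, e.g., [5])
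$$P(-k)=\sum_{(U_1,\dots,U_k)}\Delta(U_1)\cdots\Delta(U_k),$$
where the sum runs over the $k^m$ ordered partitions of the index set. Hence $|P(-k)|\le q^m$ for $0\le k\le q$.

The finite difference of $P$ of order $q+1$ vanishes, that is,
$$\sum_{j=0}^{q+1}(-1)^j\binom{q+1}{j}P(1-j)=0.$$
Therefore $P(1)\le(2^{q+1}-1)q^m\le3^qq^m\le(3q)^m$. □

**Lemma 2.** *Let $D\subseteq V\times V$. If $\operatorname{per}A\le\beta$ for every normalized matrix $A$ that vanishes outside $D$, then $D$ has at most $e^n\beta^2$ covers.*

*Proof.* Suppose that $D$ has $N\ge1$ covers. Delete the arcs that lie in no cover, and scale the adjacency matrix of the remaining digraph to a doubly stochastic matrix $S$. For every cover $\pi$, the value $S(\pi)$ is the product $\mu>0$ of all the scaling factors. The van der Waerden bound gives $N\mu=\operatorname{per}S\ge e^{-n}$.

The entrywise square root of $S$ is normalized and vanishes outside $D$, so $N\sqrt\mu\le\beta$. Hence $N=(N\sqrt\mu)^2/(N\mu)\le e^n\beta^2$. □

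We now prove Proposition 1. We may assume that $n\ge2$ and that some cover has weight less than $t$.

**Step 1: budgets.** Let $\pi_0$ be a cover of minimum weight. By linear programming duality for the assignment problem, there are numbers $y_i,z_j$ such that $w_{ij}\ge y_i+z_j$ on $D$, with equality on the arcs of $\pi_0$. Define
$$D'=\{(i,j):(i,\pi_0(j))\in D\},\qquad c_{ij}=\frac{w_{i\pi_0(j)}-y_i-z_{\pi_0(j)}}{t-w(\pi_0)}\quad\text{for }(i,j)\in D'.$$
Then $c\ge0$, and $D'$ contains every loop, with $c_{ii}=0$. The map $\sigma\mapsto\pi_0\sigma$ is a bijection from the covers of $D'$ with $c(\sigma)<1$ to the covers of $D$ of weight less than $t$.

A *budget* is a vector $b$, indexed by $V$, whose entries are positive multiples of $1/n$ and satisfy $b(V)=\sum_ib_i<2$. There are $\binom{2n-1}{n}\le4^n$ budgets. Put
$$D_b=\{(i,j)\in D':c_{ij}\le b_i\}.$$
Every cover $\sigma$ of $D'$ with $c(\sigma)<1$ is a cover of some $D_b$: take $b_i=(\lfloor nc_{i\sigma(i)}\rfloor+1)/n$, so that $b(V)\le c(\sigma)+1<2$.

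Fix a budget $b$ and a normalized matrix $A$ that vanishes outside $D_b$. Call $U\subseteq V$ *light* if $b(U)<1$ and *heavy* otherwise. A cycle is light or heavy according to its vertex set. Since $b(V)<2$, no two heavy sets are disjoint.

**Step 2: light sets.** We claim that
$$\operatorname{per}A[U]\le(3q)^{|U|}\qquad\text{for every light set }U.\tag{7}$$
For $j\in U$, let $\rho(j)$ be the first element of the sequence $\pi_0(j),\pi_0^2(j),\dots$ that lies in $U$. Then $\rho$ is a permutation of $U$.

Let $\sigma\in\operatorname{Sym}(U)$ satisfy $A(\sigma)>0$, and let $\bar\sigma$ be its extension by the identity outside $U$. It is a cover of $D'$ with $c(\bar\sigma)\le b(U)<1$. By hypothesis, $\pi_0\bar\sigma$ has at most $q$ cycles.

The walk that starts at $i\in U$ and follows $\pi_0\bar\sigma$ first returns to $U$ at $\rho\sigma(i)$. The cycles of $\rho\sigma$ thus correspond to the cycles of $\pi_0\bar\sigma$ that meet $U$, and so $\kappa(\rho\sigma)\le q$.

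Permute the columns of $A[U]$ by setting $\tilde a_{i\rho(j)}=a_{ij}$. The matrix $\tilde A$ is normalized, has the same permanent as $A[U]$, and satisfies $\tilde A(\rho\sigma)=A(\sigma)$. Lemma 1 applied to $\tilde A$ proves (7).

**Step 3: permutations with only light cycles.** For $W\subseteq V$, let $\lambda(W)$ be the sum of $A(\sigma)$ over the permutations $\sigma$ of $W$ all of whose cycles are light.

Given such a permutation, start from the vertex sets of its cycles, and repeatedly merge two sets whose union is light. At most three sets remain at the end, because four sets with pairwise heavy unions would give two disjoint heavy sets. Thus $\sigma$ preserves each part of some ordered partition $(U_1,U_2,U_3)$ of $W$ into light sets. Summing over these partitions and using (7), we obtain
$$0\le\lambda(W)\le\sum_{(U_1,U_2,U_3)}\ \prod_{k=1}^3\operatorname{per}A[U_k]\le3^{|W|}(3q)^{|W|}=(9q)^{|W|}.\tag{8}$$

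**Step 4: the heavy cycle.** We account for heavy cycles by a cancellation between permanents and determinants, in the spirit of the formula of [12] for Hamiltonian cycles. We claim that
$$\operatorname{per}A=2\lambda(V)-\sum_{(W_1,W_2,W_3)}\lambda(W_1)\,\lambda(W_2)\,\Delta(W_3),\tag{9}$$
where the sum runs over all ordered partitions of $V$ into three parts.

Fix a permutation $\sigma$ of $V$. In the expansion of the sum, the term $A(\sigma)$ arises by distributing the cycles of $\sigma$ among the three parts. A light cycle may go to any part and contributes the factor $1+1-1=1$. A heavy cycle must go to $W_3$ and contributes the factor $-1$.

The permutation $\sigma$ has at most one heavy cycle. If it has none, its coefficient on the right of (9) is $2-1=1$. If it has one, its coefficient is $0-(-1)=1$. This proves (9).

From (8), (9) and $|\Delta|\le1$ we get
$$\operatorname{per}A\le2(9q)^n+(18q+1)^n\le(23q)^n,$$
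because $2\cdot9^n+19^n\le23^n$ for $n\ge2$. This holds for every normalized $A$ vanishing outside $D_b$, so Lemma 2 shows that $D_b$ has at most $e^n(23q)^{2n}$ covers. Summing over the budgets, the number of covers of $D$ of weight less than $t$ is at most
$$(4e)^n(23q)^{2n}\le(80q)^{2n}.\qquad\square$$

*Proof of Remark 3.* The hypothesis on the number of cycles was used only in Step 2. If instead all covers of weight less than $t$ have the sign of $\pi_0$, then every permutation $\sigma$ considered in that step is even. Hence $\operatorname{per}A[U]=\det A[U]\le1$ for every light set $U$. Thus (7) holds with $q=1$, and the rest of the proof is unchanged. □
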